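# PART: Training Unfolded Graph Neural Networks with the Optimal Number of Propagations

Claude

*Autonomous unpublished manuscript*

## Abstract

An Unfolded Graph Neural Network (GNN) uses its graph through one operation, *propagation*, which multiplies a node signal by the Laplacian. We ask how many propagations training requires. Consider the linear model with regularization strength $\lambda$, $d$ features and $c$ classes. For large $\lambda$ and any fixed relative accuracy, we prove that the answer is
$$\Theta\Big(\min\big\{d\sqrt\lambda,\ \sqrt{\lambda cd},\ \lambda c\big\}\Big).$$
Standard methods give the first and last terms. The middle term is achieved by PART (Partial propagation And Residual Training), a deterministic algorithm that propagates the features only part of the way. The lower bound holds for all adaptive randomized algorithms that treat the Laplacian as a black-box positive semidefinite operator. We also show that building a constant-quality preconditioner takes $\Omega(d\sqrt\lambda)$ propagations, so training can be polynomially cheaper than preconditioning. The results extend, with tight exponents, to any fixed number of stacked unfolded layers.

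## 1 Introduction

Unfolded GNNs define their output as the minimizer of a graph-regularized energy [1]. In the linear model studied by Yang, Yang, Hu and Dereziński [2], training amounts to
$$\min_W\ \tfrac12\big\|(I+\lambda L)^{-1}XW-Y\big\|_F^2,$$
where $L$ is the normalized Laplacian. Their algorithm, HERTA, preconditions this problem using edge sampling and Laplacian solvers, both of which read the entries of $L$. Ordinary GNN implementations only compute products $z\mapsto Lz$. With that operation alone, the two usual strategies are expensive for different reasons:

1. *Many features.* Propagating one column to constant accuracy takes about $\sqrt\lambda$ steps, so precomputing $(I+\lambda L)^{-1}X$ takes about $d\sqrt\lambda$.
2. *Many iterations.* Iterative training propagates only $c$ columns at a time. However, its Hessian can have condition number of order $\lambda^2$, even when $X$ has orthonormal columns.

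We show that a compromise beats both strategies and is optimal. PART propagates each feature for about $\sqrt{\lambda c/d}$ steps. This turns the problem into an exactly equivalent one with a better-conditioned operator, which PART then solves without inner linear solves.

**Theorem 1.1 (Informal version of Theorem 5.1).** *For $c\le d\le\lambda c$, training to within a fixed factor $1+\epsilon\le2$ of the optimal loss takes $\Theta(\sqrt{\lambda cd})$ black-box propagations in the worst case.*

| Method (fixed $\epsilon$, $c\le d\le\lambda c$) | Propagations |
|---|---|
| Accelerated nested loops on whitened features [4] | $\tilde O(c\lambda^{3/2})$ |
| Precomputed features, in the style of [3] | $O(d\sqrt\lambda)$ |
| Constrained reformulation, using [6–8] | $\tilde O(c\lambda)$ |
| **PART, with a matching lower bound** | $\Theta(\sqrt{\lambda cd})$ |

For example, when $d=c\sqrt\lambda$ the best earlier bound is $c\lambda$, while the true complexity is $c\lambda^{3/4}$.

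**Outline.** Section 2 reviews earlier work, and Sections 3 and 4 fix the notation and the model. Section 5 states the results and explains the algorithm and the hard instance. Section 6 lists open questions. All proofs are in the appendices.

## 2 Related Work

**Unfolded GNNs and Bilevel Optimization.** The model comes from [1], and our objective and accuracy criterion come from [2]. HERTA has stronger access to the graph than we allow, so its running time is not comparable with our bounds. For strongly convex bilevel problems with a quadratic inner problem of condition number $\lambda$, the optimal dimension-free dependence of deterministic first-order methods is $\lambda^{3/2}$, up to logarithms [4, 5]. Our problem has more structure, since $X$ and $Y$ are known in full. We are not aware of an earlier result that determines its dependence on $d$.

**Generalized Least Squares and Polynomial Preconditioning.** PART combines two classical ideas. One is to remove an inverse from a least squares problem by introducing constraints [6–8]. The other is polynomial preconditioning [9]. Our algorithmic contribution is to apply the polynomial to the features once, before forming the constraints, and to balance its degree against $d/c$.

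**Matrix–Vector Lower Bounds.** Braverman et al. [10] introduced the method of exposing a Wishart matrix one query at a time, and we follow it. Dereziński, Epperly and Meyer [12], building on [11], determined the complexity of a single linear system. For $I+\lambda L$ this is $\Theta(\sqrt\lambda\log(1/\epsilon))$, which does not grow with $d$.

Closest to our Lemma 5.4 is the work of Zhang et al. [13]. They bound the overlap that an algorithm can achieve with the kernel of a singular Wishart matrix, describing that kernel as a graph over the unexplored space. We use the same description. Our reduction also requires products with the Gaussian factor and its transpose, so we prove a two-sided version using a determinant potential.

## 3 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms. The pseudoinverse of $A$ is $A^+$, and $\Pi_{\mathcal S}$ is the orthogonal projector onto a subspace $\mathcal S$. A *Gaussian* matrix or vector has independent $\mathcal N(0,1)$ entries.

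Logarithms are natural and arithmetic is exact. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the number of layers $p$ defined below. We have not optimized them.

## 4 Problem Setting

Fix an integer $p\ge1$ and let $\lambda\ge1$. An instance consists of a symmetric matrix $0\preceq L\preceq2I$ of any size $n$, features $X\in\mathbb R^{n\times d}$ and labels $Y\in\mathbb R^{n\times c}$. Every normalized Laplacian is such an $L$.

Put $H=I+\lambda L$ and $\Lambda=1+2\lambda$, so that $I\preceq H\preceq\Lambda I$. The loss of $p$ stacked unfolded layers is
$$\ell(W)=\tfrac12\|H^{-p}XW-Y\|_F^2,\qquad \ell^*=\min_W\ell(W).$$
The objective of [2] is the case $p=1$.

**Definition 4.1 (Propagation complexity).** An algorithm receives $X,Y,\lambda$ and accesses $L$ only through *propagations* $z\mapsto Lz$, for adaptively chosen $z\in\mathbb R^n$. All other computation is free. We denote by $\mathsf{Prop}(\lambda,d,c,\epsilon)$ the smallest worst-case number of propagations of a randomized algorithm that, on every instance, returns $W$ with $\ell(W)\le(1+\epsilon)\ell^*$ with probability at least $2/3$.

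Padding with zero columns shows that $\mathsf{Prop}$ is nondecreasing in $d$ and $c$.

## 5 Algorithm and Analysis

Define
$$\Psi(\lambda,d,k)=\min\Big\{\sqrt\lambda\;d^{\,1-\frac1{2p}}\,k^{\frac1{2p}},\ \ \lambda^pk\Big\}.$$

**Theorem 5.1 (Main result).** *Let $\epsilon\in(0,1]$, $\bar c=\min\{c,d\}$ and $k=\bar c\log(2/\epsilon)$.*

*(a) A deterministic algorithm returns $W$ with $\ell(W)\le(1+\epsilon)\ell^*$ using $O\big(\Psi(\lambda,d,k)+k\sqrt\lambda\big)$ propagations.*

*(b) There is $\lambda_0=\lambda_0(p)$ such that $\mathsf{Prop}(\lambda,d,c,\epsilon)=\Omega\big(\Psi(\lambda,d,\bar c)\big)$ for all $\lambda\ge\lambda_0$ and all $c,d\ge1$.*

For fixed $\epsilon$ the two bounds agree up to a constant. Setting $p=1$ gives the formula in the abstract.

### 5.1 Key Techniques

**Partial Propagation.** A polynomial of low degree cannot invert $H$, but it can reduce the condition number quadratically in its degree.

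**Lemma 5.1 (Chebyshev preconditioner).** *For each integer $1\le s\le\sqrt\Lambda$ there is a polynomial $q_s$ of degree $s-1$ with $\frac{s^2}{3\Lambda}\le xq_s(x)\le1$ on $[1,\Lambda]$.*

Set
$$F=q_s(H)^pX,\qquad G=\big(Hq_s(H)\big)^p,\qquad\kappa=(3\Lambda/s^2)^p.\tag{5.1}$$
Then $G^{-1}F=H^{-p}X$, so the loss is unchanged, and $\kappa^{-1}I\preceq G\preceq I$. Computing $F$ takes $p(s-1)d$ propagations. Each product with $G$ takes $ps$.

**Solving for the Residual.** Predictions lie in the range of $G^{-1}F$. The orthogonal complement of that range can be described without an inverse.

**Lemma 5.2 (Residual form).** *Let $G\succ0$, and let $F$ and $y$ be arbitrary. Put $Q=I-FF^+$, $\mathcal U=\operatorname{range}Q$ and $b=QGy$. Regard $M=QG^2Q$ as an operator on $\mathcal U$. Then*
$$\min_w\|G^{-1}Fw-y\|^2=b^\top M^{-1}b.$$
*Moreover, for any $u\in\mathcal U$, the vector $w=F^+G(y-Gu)$ satisfies*
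$$\|G^{-1}Fw-y\|^2\le b^\top M^{-1}b+\|G^{-1}\|^2\,\|b-Mu\|^2.$$

The next lemma absorbs the factor $\|G^{-1}\|^2$ without losing a factor $\log\kappa$. It uses a classical polynomial for making residuals small (see [14]).

**Lemma 5.3 (Residual polynomial).** *For $\kappa>1$ and $\epsilon\in(0,1]$ there is a polynomial $\rho$ of degree $O(\kappa\log(2/\epsilon))$ with $\rho(0)=1$ and $\kappa^2x\rho(x)^2\le\epsilon$ on $[\kappa^{-2},1]$.*

### 5.2 Main Algorithm

> **Algorithm 1: PART** (for $c\le d$)
>
> 1. Set $k=c\log(2/\epsilon)$ and $s=\max\big\{1,\big\lfloor\sqrt\lambda\,\min\{1,k/d\}^{1/(2p)}\big\rfloor\big\}$.
> 2. Compute $F$ from (5.1). Keep $G$, $Q=I-FF^+$ and $M=QG^2Q$ as implicit operators.
> 3. With $\rho$ from Lemma 5.3, let $\psi$ be the polynomial $(1-\rho(x))/x$.
> 4. For each column $y_i$ of $Y$, compute $u_i=\psi(M)QGy_i$ and $w_i=F^+G(y_i-Gu_i)$.
> 5. Return $W=[w_1,\dots,w_c]$.

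For $p=1$, Step 2 costs about $sd$ propagations and Step 4 costs about $k\lambda/s$. Step 1 balances the two. Appendix B.2 reduces the case $c>d$ to this one.

**Remark on Arithmetic Cost.** The algorithm applies $Q$ only $O(k\kappa)=O(d+k)$ times. Apart from $O(n)$ work per propagation, it therefore uses $O(nd(d+k))$ further operations.

### 5.3 Matching Lower Bound

The hard instance has a Laplacian whose kernel is slightly larger than the feature space. Some kernel directions are then orthogonal to every feature, and no weights can fit the labels along them. We choose the parameters so that these directions account for a constant fraction of the optimal loss. Any good fit exposes them in its residual, and the following lemma shows that finding them is expensive.

**Lemma 5.4 (Hidden kernel).** *Let $A\in\mathbb R^{(N-r)\times N}$ be Gaussian, with $r\ge1$ and kernel $\mathcal K$. Suppose a randomized algorithm makes at most $t$ adaptive products with $A$ or $A^\top$ and returns a subspace $\mathcal S\subseteq\mathbb R^N$ of dimension at most $r$. If $t+r\le N/8$, then*
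$$\mathbb E\operatorname{Tr}(\Pi_{\mathcal S}\Pi_{\mathcal K})\le21\,r\,(t+r)/N.$$

**Constructing the Instance.** Let $\delta=10^{-4}$ and suppose that
$$1600c\le d\le(\delta^2\lambda)^pc.\tag{5.2}$$
Set
$$N=\big\lfloor\delta\sqrt\lambda\,d^{\,1-\frac1{2p}}c^{\frac1{2p}}\big\rfloor,\qquad r=100c,\qquad n=N+d.$$
By (5.2), $16r\le d\le N$. Draw independent Gaussian matrices $A\in\mathbb R^{(N-r)\times N}$, $A_0\in\mathbb R^{(N-r)\times d}$ and $\Xi\in\mathbb R^{n\times c}$. Define
$$B=[A\ \ A_0],\qquad L=\frac{B^\top B}{8n},\qquad X=\begin{bmatrix}0\\I_d\end{bmatrix},\qquad Y=\Phi\,\Xi,$$
where $\Phi=(q_s(H)/q_s(1))^p$ and $s=\lfloor\sqrt\Lambda\rfloor$.

We identify $\mathbb R^N$ with the first $N$ coordinates of $\mathbb R^n$. Let $Q$ be the projector onto it, and let $\mathcal K=\ker A$. For weights $W$, put
$$R(W)=\Phi\,(H^pY-XW),\qquad\mathcal S(W)=\operatorname{range}\big(QR(W)\big).$$

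**Lemma 5.5 (A good fit reveals the kernel).** *With probability at least $0.9$, all of the following hold: $\|L\|\le2$, $\ell^*=O(c^2)$, $\ell(0)=O(cd)$, and every $W$ satisfies*
$$\ell(W)\cdot\operatorname{Tr}(\Pi_{\mathcal S(W)}\Pi_{\mathcal K})=\Omega(c^3).$$

Both $Y$ and $R(W)$ can be computed with $O(c\sqrt\lambda)$ propagations. When $d/c$ is large, the two lemmas therefore force the training algorithm itself to use $\Omega(N)$. The same argument applies to the preconditioner at the center of HERTA.

**Corollary 5.1 (Cost of preconditioning).** *Let $d$ and $\lambda$ be sufficiently large. Suppose that on every instance an algorithm returns, with probability at least $2/3$, a matrix $P$ with*
$$\tfrac12P\preceq X^\top H^{-2p}X\preceq\tfrac32P.$$
*Then it uses $\Omega(d\sqrt\lambda)$ propagations.*

For $p=1$ and $c\le d$, this exceeds the cost of training to fixed accuracy by a factor $\Omega(\sqrt{d/c})$.

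**Remark on Graph Instances.** The hard matrix $L$ is positive semidefinite but is not a graph Laplacian. Some restriction of this kind is needed. There are only finitely many unweighted graphs on $n$ nodes, so one exact product with a generic vector identifies such a graph.

Theorem 5.1(b) does hold on weighted graphs for *coordinate-free* algorithms. These start from the columns of $X$ and $Y$ and handle node signals only through linear combinations, inner products and propagations. PART and the methods in the table are of this kind.

To see this, take each eigenvalue $x$ of $L$ and create two nodes joined by an edge of weight $x/2$, each with a self-loop of weight $1-x/2$. The normalized Laplacian $\hat L$ of the disjoint union satisfies $\hat LV=VL$ for an isometry $V$. The instances $(L,X,Y)$ and $(\hat L,VX,VY)$ have the same loss, and a coordinate-free algorithm behaves identically on them.

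## 6 Conclusions

We determined the propagation complexity of training linear Unfolded GNNs to fixed accuracy, up to constants, jointly in $\lambda$, $d$ and $c$. For $c\ll d\ll\lambda c$ it grows as the square root of the number of features. An optimal algorithm in this range cannot afford to build a constant-factor approximation of its own Hessian.

### 6.1 Future Directions

**High Accuracy.** Our lower bound does not grow as $\epsilon\to0$. The remaining gap is a factor $O(\log^{1/(2p)}(2/\epsilon))$ when $k\le d$, and at most $O(\log(2/\epsilon))$ in general.

**Other Settings.** Like the theory in [2], ours assumes the squared loss and labels on all nodes. Label masks, cross entropy, and unrestricted propagation algorithms on weighted graphs remain open. We have not studied PART experimentally or in finite precision.

## Appendix A: Mathematical Tools

### A.1 Chebyshev Polynomials

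The Chebyshev polynomial $T_s$ satisfies $|T_s|\le1$ on $[-1,1]$ and $T_s(1+x)\ge1+s^2x$ for $x\ge0$. For odd $s$ it is an odd function with $|T_s'(0)|=s$. We also use the following standard consequence of Chebyshev approximation.

**Fact A.1.** For $0<a<b$ and $\eta\in(0,1]$, there is a polynomial $\pi$ of degree $O(\sqrt{b/a}\log(2/\eta))$ with $\pi(0)=1$ and $|\pi|\le\eta$ on $[a,b]$.

### A.2 Gaussian Matrices

Let $Z$ be an $a\times b$ Gaussian matrix with $a\le b$.

**Fact A.2** ([15, Theorem II.13]). For $x\ge0$, each of the inequalities $\|Z\|\le\sqrt b+\sqrt a+x$ and $\sigma_{\min}(Z)\ge\sqrt b-\sqrt a-x$ fails with probability at most $e^{-x^2/2}$.

**Fact A.3** ([16, Proposition 10.2]). If $a\ge2$ and $b-a\ge2$, then
$$\mathbb E\|Z^+\|_F^2=\frac a{b-a-1},\qquad\mathbb E\|Z^+\|\le\frac{e\sqrt b}{b-a}.$$

## Appendix B: Proofs of the Theoretical Results

### B.1 Proofs of Lemmas 5.1–5.3

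*Proof of Lemma 5.1.* Let $\tau=T_s\big(\frac{\Lambda+1}{\Lambda-1}\big)\ge1+2s^2/\Lambda$. The polynomial
$$\frac12\Big(1-\frac1\tau\,T_s\Big(\frac{\Lambda+1-2x}{\Lambda-1}\Big)\Big)$$
has degree $s$ and vanishes at $0$, so it can be written as $xq_s(x)$. On $[1,\Lambda]$ it is at most $1$ and at least
$$\frac12\Big(1-\frac1\tau\Big)\ge\frac{s^2/\Lambda}{1+2s^2/\Lambda}\ge\frac{s^2}{3\Lambda}.\qquad\square$$

*Proof of Lemma 5.2.* A vector $z$ is orthogonal to $\operatorname{range}(G^{-1}F)$ exactly when $G^{-1}z\in\mathcal U$. The optimal residual is therefore the projection of $y$ onto $G\,\mathcal U$. By the normal equations it equals $Gu^*$ with $u^*=M^{-1}b$, and its squared norm is $b^\top M^{-1}b$.

Let $\Delta=u^*-u$, so that $M\Delta=b-Mu$. We have
$$Fw=(I-Q)G(y-Gu)=G(y-Gu)-M\Delta,$$
and hence
$$y-G^{-1}Fw=Gu^*+\big(G^{-1}M\Delta-G\Delta\big).$$
The term in parentheses is a difference of two residuals. It thus lies in $\operatorname{range}(G^{-1}F)$ and is orthogonal to $Gu^*$. Since $\|G\Delta\|^2=\Delta^\top M\Delta$, its squared norm is
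$$\|G^{-1}M\Delta\|^2-\Delta^\top M\Delta\le\|G^{-1}\|^2\|b-Mu\|^2.\qquad\square$$

*Proof of Lemma 5.3.* Let $j$ be the least odd integer with $j\ge\kappa$. Then $\rho_1(x)=T_j(\sqrt x)/(T_j'(0)\sqrt x)$ is a polynomial in $x$ of degree $(j-1)/2$. It satisfies $\rho_1(0)=1$ and $x\rho_1(x)^2\le\kappa^{-2}$ on $[0,1]$. Multiply it by the polynomial of Fact A.1 for the interval $[\kappa^{-2},1]$ and $\eta=\sqrt\epsilon$. $\square$

### B.2 Proof of Theorem 5.1(a)

**The Case $c\le d$.** The spectrum of $M$ on $\mathcal U$ lies in $[\kappa^{-2},1]$. For each column, Algorithm 1 has $b-Mu=\rho(M)b$. By Lemma 5.3,
$$\|G^{-1}\|^2\|b-Mu\|^2\le\kappa^2\,b^\top\rho(M)^2b\le\epsilon\,b^\top M^{-1}b.$$
Applying Lemma 5.2 and summing over the columns gives $\ell(W)\le(1+\epsilon)\ell^*$.

The number of propagations is
$$O\big((s-1)d+sk(\lambda/s^2)^p\big).$$
Let $s_*=\sqrt\lambda\,(k/d)^{1/(2p)}$. Then $k(\lambda/s_*^2)^p=d$, and the first term in $\Psi(\lambda,d,k)$ equals $s_*d=\lambda^pk\,s_*^{1-2p}$. There are three cases.

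- If $s_*<1$, then $s=1$ and the cost is $O(\lambda^pk)=O(\Psi)$.
- If $1\le s_*\le\sqrt\lambda$, then $s_*/2\le s\le s_*$ and the cost is $O(s_*d)=O(\Psi)$.
- If $s_*>\sqrt\lambda$, then $k>d$ and $s=\lfloor\sqrt\lambda\rfloor$, so the cost is $O(k\sqrt\lambda)$.

**The Case $c>d$.** Multiplying $Y$ and $W$ on the right by the same orthogonal matrix preserves the loss. Using the singular value decomposition, we may thus assume $Y=[Y_1\ Y_2]$, where $Y_1$ holds the $d$ leading singular components. Predictions have rank at most $d$, so the Eckart–Young theorem gives $\|Y_2\|_F^2\le2\ell^*$.

Run Algorithm 1 on $Y_1$ with accuracy $\epsilon/2$. For $Y_2$, let $\eta=\epsilon/30$ and take $\pi$ from Fact A.1 with $|\pi|\le\eta/(2p)$ on $[1,\Lambda]$. With $O(k\sqrt\lambda)$ propagations, compute
$$Z=\big((I-\pi(H))H^{-1}\big)^pX=(I+E)H^{-p}X,\qquad\|E\|\le\eta.$$

For a column $y$ of $Y_2$ with optimal weights $w^*$, return $w=Z^+y$. Both $Zw$ and $H^{-p}Xw^*$ are projections of $y$, so their norms are at most $\|y\|$. Therefore
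$$\|H^{-p}Xw-y\|\le\|Zw-y\|+2\eta\|y\|\le\|Zw^*-y\|+2\eta\|y\|\le\|H^{-p}Xw^*-y\|+3\eta\|y\|.$$
The squared error exceeds its optimum by at most $(6\eta+9\eta^2)\|y\|^2\le\frac\epsilon2\|y\|^2$. Each of the two blocks thus adds at most $\epsilon\ell^*/2$ to the optimal loss. $\square$

### B.3 Proof of Lemma 5.4

Condition on the algorithm's internal randomness. Let it make $r$ further products with $A$, on vectors spanning $\mathcal S$.

**Exposing the Matrix.** We reveal slightly more than each query asks for. After $j$ steps, the revealed data determine subspaces $\mathcal E\subseteq\mathbb R^N$ and $\mathcal F\subseteq\mathbb R^{N-r}$, of dimensions $N-j$ and $f=N-r-j$, and a linear map $J:\mathcal E\to\mathcal E^\perp$. We maintain two properties:

1. The matrix $A-\Pi_{\mathcal F}A\Pi_{\mathcal E}$ is known, and the block $\tilde A=\Pi_{\mathcal F}A|_{\mathcal E}$ is conditionally Gaussian.
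2. $\mathcal K=\{x+Jx:x\in\ker\tilde A\}$.

Initially $\mathcal E$ and $\mathcal F$ are the whole spaces and $J=0$. Each step picks unit vectors $v\in\mathcal E$ and $a\in\mathcal F$, and passes to $\mathcal E'=\mathcal E\cap v^\perp$ and $\mathcal F'=\mathcal F\cap a^\perp$.

*Right step, for a query $Az$.* Choose $v$ parallel to $\Pi_{\mathcal E}z$, or arbitrarily if that vector is zero. Reveal $\tilde Av=\chi a$ with $\chi>0$, and then reveal $\tilde A^\top a=\chi v+g$. In the resulting bases,
$$\tilde A=\begin{bmatrix}\chi&g^\top\\0&\tilde A'\end{bmatrix}.\tag{B.1}$$
By rotational invariance, $\chi$, $g$ and $\tilde A'$ are conditionally independent. Here $\chi^2$ is chi-squared with $f$ degrees of freedom, while $g\in\mathcal E'$ and $\tilde A'$ are Gaussian.

Put $\xi=g/\chi$. The kernel of $\tilde A$ consists of the vectors $x'-v\,\xi^\top x'$ with $x'\in\ker\tilde A'$. So property 2 is preserved by
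$$J'x'=Jx'-(v+Jv)\,\xi^\top x'.$$

*Left step, for a query $A^\top z$.* Choose $a$ parallel to $\Pi_{\mathcal F}z$, or arbitrarily if that vector is zero. Reveal $\tilde A^\top a$, let $v$ be its direction, and reveal $\tilde Av$. The remaining block $\tilde A'$ is again Gaussian. Now $\ker\tilde A=\ker\tilde A'\subseteq\mathcal E'$, so we take $J'=J|_{\mathcal E'}$.

In both cases the revealed data determine the answer to the query. After a right step $z\perp\mathcal E'$, so at the end $\mathcal S\subseteq\mathcal E^\perp$.

**The Potential.** Let $\theta=r/N$ and $\Gamma=I+\theta J^\top J$, an operator on $\mathcal E$. A left step replaces $\Gamma\succeq I$ by a principal block, which cannot increase its determinant.

For a right step, write
$$\Gamma=\begin{bmatrix}\alpha&\beta^\top\\\beta&\Gamma_0\end{bmatrix}$$
with respect to $\operatorname{span}(v)\oplus\mathcal E'$. Since $v$ is orthogonal to the range of $J$,
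$$\Gamma'=\Gamma_0-\beta\xi^\top-\xi\beta^\top+(\alpha-1+\theta)\,\xi\xi^\top.$$
Let $h=\Gamma_0^{-1}\beta$ and $\sigma=\alpha-\beta^\top h=\det\Gamma/\det\Gamma_0$. Evaluating $\Gamma\succeq I$ at the vector $(1,-h)$ gives $\sigma\ge1+\|h\|^2$. The determinant formula for a rank-two update gives
$$\frac{\det\Gamma'}{\det\Gamma_0}=(1-h^\top\xi)^2+(\sigma-1+\theta)\,\xi^\top\Gamma_0^{-1}\xi.$$

Conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I/(f-2)$. Also $\operatorname{Tr}\Gamma_0^{-1}\le\dim\mathcal E'=f+r-1$. Hence
$$\mathbb E\,\frac{\det\Gamma'}{\det\Gamma_0}\le1+\frac{\sigma-1}{f-2}+(\sigma-1+\theta)\frac{f+r-1}{f-2}\le(\sigma+\theta)\,\frac{f+r}{f-2}.$$
The assumption $t+r\le N/8$ ensures $f-2\ge N/2$, so $(r+2)/(f-2)\le6\theta$. The right side is therefore at most $\sigma(1+\theta)(1+6\theta)\le\sigma e^{7\theta}$.

Each step thus multiplies $\mathbb E\det\Gamma$ by at most $e^{7\theta}$. By Jensen's inequality, at the end
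$$\mathbb E\log\det\Gamma\le7\theta(t+r).\tag{B.2}$$

**From the Potential to the Overlap.** Condition on everything revealed. Then $\ker\tilde A$ is a uniformly random $r$-dimensional subspace of $\mathcal E$. Let the columns of $U$ be an orthonormal basis of it.

The columns of $U+JU$ span $\mathcal K$ and have Gram matrix at least $I$. It follows that $\Pi_{\mathcal K}\preceq(U+JU)(U+JU)^\top$.

Let $z_i$ be an orthonormal eigenbasis of $JJ^\top$ on $\mathcal E^\perp$, with eigenvalues $\tau_i$. Then $z_i^\top\Pi_{\mathcal K}z_i\le\min\{1,\|U^\top J^\top z_i\|^2\}$. Since $\dim\mathcal E\ge N/2$, the conditional expectation of this quantity is at most
$$\min\{1,2\theta\tau_i\}\le3\log(1+\theta\tau_i).$$
Summing over $i$ bounds the conditional expectation of $\operatorname{Tr}(\Pi_{\mathcal E^\perp}\Pi_{\mathcal K})$ by $3\log\det\Gamma$. The lemma follows from $\mathcal S\subseteq\mathcal E^\perp$ and (B.2). $\square$

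### B.4 Proof of Lemma 5.5

Let $\gamma=1/(8n\|B^+\|^2)$ be the smallest nonzero eigenvalue of $L$. We use Facts A.2 and A.3, Markov's inequality and $n\le2N$. With probability at least $0.97$,
$$\|L\|\le2,\qquad\gamma\ge\frac{\delta^2d^2}{N^2},\qquad8n\|A^+\|_F^2\le\frac{N^2}{\delta^2c}.$$
Fix such a $B$ and put $D=\Phi H^p$. Since $s\ge\sqrt\Lambda/2$, Lemma 5.1 gives $xq_s(x)\in[\frac1{12},1]$ on $[1,\Lambda]$. Therefore
$$12^{-p}I\preceq D\preceq12^pI,\qquad R(W)=D\,(Y-H^{-p}XW).\tag{B.3}$$

**The Optimal Loss.** Let $M=QH^{2p}Q$, an operator on $\mathbb R^N$. From $H^{2p}\succeq I+\lambda^{2p}\gamma^{2p-1}L$ we get
$$M\succeq I+\lambda^{2p}\gamma^{2p-1}\frac{A^\top A}{8n}.$$
The matrix $A^\top A$ has an $r$-dimensional kernel. By the definition of $N$,
$$\operatorname{Tr}M^{-1}\le r+\frac{8n\|A^+\|_F^2}{\lambda^{2p}\gamma^{2p-1}}\le r+\frac{N^{4p}}{\delta^{4p}\lambda^{2p}d^{4p-2}c}\le101c.$$
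Apply Lemma 5.2 with $G=H^p$ and $F=X$. Since $H^pY=D\Xi$,
$$\mathbb E_\Xi\,[2\ell^*]=c\operatorname{Tr}(DQM^{-1}QD)\le101\cdot144^p\,c^2.$$

**The Initial Loss.** Cauchy interlacing and $H\succeq I$ give $\operatorname{Tr}H^{-2p}\le d+\operatorname{Tr}M^{-1}$. Hence
$$\mathbb E_\Xi\,[2\ell(0)]=c\operatorname{Tr}\Phi^2\le144^pc\,(d+101c).$$
By Markov's inequality, $\ell^*=O(c^2)$ and $\ell(0)=O(cd)$ both hold except with probability $0.02$.

**The Overlap.** We have $\mathcal K\subseteq\ker L$, so $H$ and $\Phi$ act as the identity on $\mathcal K$. Also $\Pi_{\mathcal K}X=0$. Consequently, for every $W$,
$$\Pi_{\mathcal K}\Xi=\Pi_{\mathcal K}R(W)=\Pi_{\mathcal K}\Pi_{\mathcal S(W)}\,QR(W).$$
In an orthonormal basis of $\mathcal K$, the left side is a $100c\times c$ Gaussian matrix. By Fact A.2, its $c$ singular values are all at least $5\sqrt c$ except with probability $e^{-8}$. In that case
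$$5c^{3/2}\le\|\Pi_{\mathcal K}\Xi\|_*\le\|\Pi_{\mathcal K}\Pi_{\mathcal S(W)}\|_F\,\|R(W)\|_F.$$
Squaring and using (B.3) gives $25c^3\le2\cdot144^p\,\ell(W)\operatorname{Tr}(\Pi_{\mathcal S(W)}\Pi_{\mathcal K})$. The failure probabilities sum to less than $0.1$. $\square$

### B.5 Proof of Theorem 5.1(b)

It suffices to treat $\epsilon=1$. If a random instance has $\|L\|>2$, we stop the algorithm once it exhausts its budget and assign it an arbitrary output.

**Lemma B.1.** *Assume (5.2). Suppose an algorithm uses at most $t_0$ propagations and attains $\ell(W)=O(c^2)$ with probability at least $1/2$ on the random instance of Section 5.3. Then $t_0\ge\Omega(N)-O(c\sqrt\lambda)$.*

*Proof.* Given access to products with $A$ and $A^\top$, we draw $A_0$ and $\Xi$ ourselves. One propagation then costs one product with $A$ and one with $A^\top$.

Compute $Y$, run the algorithm, compute $R(W)$, and return $\mathcal S(W)$, which has dimension at most $c\le r$. The matrices $\Phi$ and $\Phi H^p$ are polynomials in $L$ of degree at most $2p\sqrt\lambda$. So we use $t\le2t_0+8pc\sqrt\lambda$ products.

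By Lemma 5.5, $\operatorname{Tr}(\Pi_{\mathcal S(W)}\Pi_{\mathcal K})=\Omega(c)$ with probability at least $0.4$. By Lemma 5.4, either $t+r>N/8$ or $21r(t+r)/N=\Omega(c)$. Since $r=100c$, both cases give $t+r=\Omega(N)$. $\square$

A two-point argument handles bounded $d$.

**Lemma B.2.** *$\mathsf{Prop}(\lambda,1,1,1)=\Omega(\sqrt\lambda)$ for large $\lambda$.*

*Proof.* In this proof let $N=\lfloor10^{-5}\sqrt\lambda\rfloor$. Let $A\in\mathbb R^{\nu\times N}$ and $\omega\in\mathbb R^N$ be independent and Gaussian, with $\nu\in\{N-1,N+3\}$. Put $L_1=A^\top A/(8N)$ and
$$L=\begin{bmatrix}0&0\\0&L_1\end{bmatrix},\qquad X=\begin{bmatrix}1\\300\,\omega\end{bmatrix},\qquad Y=\begin{bmatrix}1\\0\end{bmatrix}.$$
For large $N$, Fact A.2 gives $\|L\|\le2$ with probability at least $0.99$.

Let $\zeta=300^2\|(I+\lambda L_1)^{-p}\omega\|^2$. Then $2\ell(w)=(w-1)^2+\zeta w^2$ and $2\ell^*\le\min\{1,\zeta\}$. A $2$-approximate minimizer therefore has $w<\frac12$ if $\zeta>8$, and $w>\frac12$ if $\zeta<\frac18$.

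- If $\nu=N-1$, then $L_1$ has a kernel. Projecting $\omega$ onto it shows that $\zeta>8$ with probability at least $0.99$.
- If $\nu=N+3$, Fact A.3 gives $\mathbb E\zeta\le300^2\,\mathbb E\operatorname{Tr}(\lambda L_1)^{-1}=300^2\cdot4N^2/\lambda$. So $\zeta<\frac18$ with probability at least $0.99$.

The two laws of the algorithm's output are thus at total variation distance at least $1/4$.

Suppose the algorithm makes $t\le N/2$ propagations. Answer each by one right step from Appendix B.3. By (B.1),
$$\tilde A^\top\tilde A=(\chi v+g)(\chi v+g)^\top+\tilde A'^\top\tilde A'.$$
By induction, the transcript is a function of $\omega$, the internal randomness and the pairs $(\chi,g)$. This function does not depend on $\nu$.

Only the conditional law of $\chi^2$ differs between the two cases. It has $f$ or $f+4$ degrees of freedom, for some $f\ge N/2$. The likelihood ratio of one step is $\chi^4/(f(f+2))$, and its second moment under the first law is
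$$\frac{(f+4)(f+6)}{f(f+2)}\le e^{16/N}.$$
The total variation distance is hence at most $\frac12\sqrt{e^{16t/N}-1}$, which forces $t=\Omega(N)$. $\square$

**Combining the Cases.** By Lemma 5.5, a correct algorithm attains $\ell(W)\le2\ell^*=O(c^2)$ with probability at least $0.9\cdot\frac23>\frac12$. Lemma B.1 therefore applies.

Under (5.2) we have $N=\Theta\big(c\sqrt\lambda\,(d/c)^{1-1/(2p)}\big)$. So there is an integer $K=K(p)\ge1600$ such that
$$Kc\le d\le(\delta^2\lambda)^pc\quad\Longrightarrow\quad\mathsf{Prop}(\lambda,d,c,1)=\Omega\big(\sqrt\lambda\,d^{\,1-\frac1{2p}}c^{\frac1{2p}}\big).\tag{B.4}$$
Choose $\lambda_0$ so that $(\delta^2\lambda_0)^p\ge2K$ and Lemma B.2 applies. The remaining cases follow from monotonicity and the bound $\Psi(\lambda,d,\bar c)\le\min\{d\sqrt\lambda,\lambda^pc\}$.

- If $d>(\delta^2\lambda)^pc$, decrease $d$ to $\lfloor(\delta^2\lambda)^pc\rfloor$. Then (B.4) gives $\Omega(\lambda^pc)$.
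- If $K\le d<Kc$, decrease $c$ to $c'=\lfloor d/K\rfloor$. Then $Kc'\le d\le2Kc'$, and (B.4) gives $\Omega(d\sqrt\lambda)$.
- If $d<K$, Lemma B.2 gives $\Omega(\sqrt\lambda)=\Omega(d\sqrt\lambda)$. $\square$

### B.6 Proof of Corollary 5.1

Let $c=\lfloor d/K'\rfloor$, where the constant $K'\ge1600$ is chosen below. For large $d$ and $\lambda$, condition (5.2) holds. Run the given algorithm on the instance of Section 5.3, and let $t_0$ be its number of propagations. With probability at least $0.6$, the conclusions of Lemma 5.5 hold and $P$ is valid.

By (B.3), the quadratic $W\mapsto\|R(W)\|_F^2$ is within a constant factor of $\ell(W)$. Its Hessian on each column is $2X^\top\Phi^2X$, which is within a constant factor of $P$. Gradient descent preconditioned by $P$ therefore reduces the optimality gap of this quadratic by a constant factor per step. Each step uses $O(c\sqrt\lambda)$ propagations.

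Since $\ell(0)=O(cd)$ and $\ell^*=O(c^2)$, starting from $W=0$ we reach $\ell(W)=O(c^2)$ after $O(\log(d/c))$ steps. Lemma B.1 now gives
$$t_0\ge c\sqrt\lambda\,\Big[\Omega\big((d/c)^{1-\frac1{2p}}\big)-O\big(\log(d/c)\big)\Big],$$
with constants independent of $K'$. For a sufficiently large constant $K'$, the right side is $\Omega(d\sqrt\lambda)$. $\square$
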